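# Best Possible First-Order Conditions for Generalized Semi-Infinite Programs with Regular Equality Constraints or Finitely Many Active Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the first derivatives of a generalized semi-infinite program reveal about local optimality. The functions are continuously differentiable, and the index sets are locally uniformly bounded. Without any constraint qualification, we prove a Fritz John rule in which the lower-level multipliers may be prescribed, provided that an explicit set of *accessible* multipliers is added and limits are allowed. If the lower-level equality constraints have independent gradients on the active set, this is the strongest first-order necessary condition: whenever it holds, the point is a strict local minimizer of some problem with the same first-order data. For finite active sets, we find the strongest necessary condition with no constraint qualification at all. In both cases, we show that the known first-order sufficient condition cannot be weakened. Finally, the ordinary Fritz John rule holds for every choice of multipliers iff one finite set of active indices serves all choices.

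**Key Words.** Generalized semi-infinite programming, first-order optimality conditions, nonunique multipliers, degenerate index sets, lexicographic separation.

## 1. Introduction

We study the problem

$$\min f(x),\qquad\text{s.t.}\quad x\in S:=\{x\in\mathbb R^n\mid g(x,y)\le0\text{ for all }y\in Y(x)\},\tag{1}$$

where

$$Y(x):=\{y\in\mathbb R^k\mid h_i(x,y)=0,\ i=1,\dots,p,\quad h_j(x,y)\le0,\ j=p+1,\dots,q\}.$$

The basic necessary condition at a local minimizer $x^0$ is the Fritz John relation (Refs. 1–3)

$$\lambda_0\nabla f(x^0)+\sum_{l=1}^m\lambda_l\nabla_xL(x^0,y^l,\alpha^l)=0,\qquad\lambda_l\ge0,\quad\sum_{l=0}^m\lambda_l=1.\tag{2}$$

Here the $y^l$ are active indices, $L$ is the Lagrangian of the lower-level problem of maximizing $g(x^0,\cdot)$ over $Y(x^0)$, and the $\alpha^l$ are *some* of its multipliers.

Rückmann and Shapiro (Ref. 1) observed that (2) is essentially optimal when these multipliers are unique, and can be crude otherwise. They asked whether the $\alpha^l$ may be prescribed. They proved that they may, if the chosen gradients form a compact set and the directional derivative of the lower-level value function is given by a max–min formula. That formula cannot in general be verified from first derivatives. This leaves the question of what the best first-order condition is.

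We answer this question when the equality constraints have independent gradients on the active set, and also when the active set is finite. A first-order condition is understood as any property of the *first-order data*: the gradient $\nabla f(x^0)$, the active set, and the gradients of the functions that are active at each of its points.

Section 2 fixes the assumptions. Section 3 proves a strengthening of (2) that needs no constraint qualification. Section 4 shows that, for independent equality gradients and an arbitrary compact active set, it implies every other first-order necessary condition. Section 5 finds the strongest necessary condition for finite active sets with arbitrary equality constraints, and then treats sufficient conditions in both settings. Section 6 determines exactly when (2) holds for every choice of multipliers.

The closest earlier work is Refs. 1–4. Relation (2) without constraint qualifications is due to Jongen, Rückmann, and Stein (Ref. 2). Stein (Ref. 3) extended the results of Ref. 1 to degenerate index sets. Sufficient conditions appear in Refs. 1, 3, and 4. Further rules use convexity of the lower level or additional qualifications (Refs. 3, 5, and 6). Much of this work rests on bounds for directional derivatives of value functions (Refs. 7 and 8), which are known to be attained in examples. Our converse theorems apply instead to every set of first-order data in the two settings above. We know of no earlier result of this kind for (1).

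We write $a_+:=\max\{a,0\}$. Gradients without a subscript are taken with respect to all variables. A $C^1$ function is *flat* on a set if it vanishes there together with its gradient.

## 2. Basic Assumptions and Auxiliary Results

We take $x^0=0$ and suppose that $0\in S$. Every problem considered or constructed below satisfies the next two assumptions.

**Assumption A1.** The functions $f,g,h_1,\dots,h_q$ are of class $C^1$.

**Assumption A2.** Some compact set $T$ contains $Y(x)$ for all $x$ near $0$.

The active set $Y_0:=\{y\in Y(0)\mid g(0,y)=0\}$ is compact. We suppose that it is nonempty, since otherwise $0$ is an interior point of $S$. Put $\rho(y):=\operatorname{dist}(y,Y_0)$. The third assumption is used only where stated, and is void if $p=0$.

**Assumption A3.** For each $y\in Y_0$, the vectors $\nabla_yh_i(0,y)$, $i=1,\dots,p$, are linearly independent.

**2.1. Lower-Level Multipliers.** Put

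$$\varphi_0:=g,\qquad\varphi_i:=-h_i,\qquad E:=\{1,\dots,p\},\qquad N:=\{0,p+1,\dots,q\},$$

and $L(x,y,\alpha):=\sum_{i=0}^q\alpha_i\varphi_i(x,y)$. For $y\in Y_0$, let $A(y)$ be the set of all $\alpha$ such that

$$\sum_{i=0}^q|\alpha_i|=1,\qquad\nabla_yL(0,y,\alpha)=0,\qquad\alpha_j\ge0,\quad\alpha_j\varphi_j(0,y)=0,\quad j\in N.$$

By John's theorem (Ref. 9), $A(y)\ne\emptyset$. The graph of $A$ is compact. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), division by $\alpha_0$ gives the multipliers of Ref. 1. We abbreviate

$$\xi(y,\alpha):=\nabla_xL(0,y,\alpha),\qquad|\alpha|_N:=\sum_{j\in N}\alpha_j,\qquad\operatorname{supp}\alpha:=\{j\in N\mid\alpha_j>0\}.$$

Under (A3), we have $|\alpha|_N\ge c_0>0$ on the graph of $A$, and $A(y)$ generates a pointed polyhedral cone. We then call $\alpha$ *extreme* if it lies on an extreme ray. An extreme $\alpha$ is the only element of $A(y)$ supported in $\operatorname{supp}\alpha$. Every multiplier is a positive combination of extreme ones whose supports lie in its own.

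**2.2. First-Order Data.** Let

$$Z_i:=\{y\in Y_0\mid\varphi_i(0,y)=0\},\qquad i=0,\dots,q,$$

so that $Z_0=Y_0$. The *first-order data* consist of $\nabla f(0)$, the sets $Z_i$, and the vectors $\nabla\varphi_i(0,y)$ for $y\in Z_i$. Two problems with the same $n,k,p,q$, both having $0$ as a feasible point, are *equivalent* if their first-order data agree. Equivalent problems have the same $A$ and $\xi$.

**2.3. Two Lemmas.**

**Lemma 2.1.** Let $Z$ be a nonempty compact set, and put $\delta:=\operatorname{dist}(\cdot,Z)$. Let $u\ge0$ be bounded, with $u=o(\delta)$ uniformly as $\delta\to0$. Then some $C^1$ function $\gamma$ is flat on $Z$ and satisfies $\gamma>u$ off $Z$.

**Proof.** Choose a continuous increasing $\omega$ with $\omega(0)=0$ and $u<\delta\,\omega(\delta)$ off $Z$. There is a function $\Delta$, smooth off $Z$, with $2\delta\le\Delta\le C\delta$ and $|\nabla\Delta|\le C$ (the regularized distance; Ref. 10, Chapter VI). Take $\gamma:=\int_0^\Delta\omega(s)\,ds$. □

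**Lemma 2.2.** Let the equality gradients in (A3) be independent at $z\in Y_0$, and let $J\subset N$ consist of indices active at $z$. Suppose that $\varepsilon\ge0$ and

$$d^T\xi(z,\alpha)+\varepsilon|\alpha|_N>0\qquad\text{for all }\alpha\in A(z)\text{ with }\operatorname{supp}\alpha\subset J.\tag{3}$$

Let $t_\nu\to0^+$, $x^\nu/t_\nu\to d$, and $z^\nu\to z$, where

$$\varphi_i(0,z^\nu)=0\ \ (i\in E),\qquad\varphi_j(0,z^\nu)=o(t_\nu)\ \ (j\in J),\qquad\varphi_j(0,z^\nu)/t_\nu\to+\infty\ \ (j\in N\setminus J).$$

Then there are $y^\nu\to z$ such that, for large $\nu$,

$$\varphi_i(x^\nu,y^\nu)=0\ \ (i\in E),\qquad\varphi_j(x^\nu,y^\nu)>-\varepsilon t_\nu\ \ (j\in N).$$

**Proof.** By (3) and Motzkin's theorem of the alternative, some $u$ satisfies

$$\nabla\varphi_i(0,z)^T(d,u)=0\ \ (i\in E),\qquad\nabla\varphi_j(0,z)^T(d,u)>-\varepsilon\ \ (j\in J).$$

At $(x^\nu,z^\nu+t_\nu u)$, the equations hold up to $o(t_\nu)$. The implicit function theorem gives exact solutions $y^\nu=z^\nu+t_\nu u+o(t_\nu)$. The inequalities follow from

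$$\varphi_j(x^\nu,y^\nu)=\varphi_j(0,z^\nu)+t_\nu\nabla\varphi_j(0,z)^T(d,u)+o(t_\nu).\qquad\square$$

## 3. Necessary Condition with Accessible Multipliers

Let $y\in Y_0$, and let $y^\nu\to y$ with $y^\nu\notin Y_0$. For $j\in N$, denote by $W_j$ the set of all cluster points of sequences

$$(y^\nu-z^\nu)/|y^\nu-z^\nu|,\qquad z^\nu\in Z_j,\quad z^\nu\to y.$$

Thus $W_j\subset W_0$, and $W_j$ is empty if $y\notin Z_j$.

**Definition 3.1.** A pair $(y,\alpha)$ with $\alpha\in A(y)$ is *accessible* if such a sequence $y^\nu$ exists with

$$w^T\nabla_y\varphi_i(0,y)=0,\qquad i\in E,\ w\in W_0,\tag{4}$$

$$w^T\nabla_y\varphi_j(0,y)\ge0,\qquad j\in N,\ w\in W_j,\tag{5}$$

$$w^T\nabla_y\varphi_j(0,y)=0,\qquad j\in\operatorname{supp}\alpha,\ w\in W_0.\tag{6}$$

The set of accessible pairs is denoted by $F$.

The set $F$ depends only on the first-order data. At an isolated point $y$ of $Y_0$, it is governed by the critical cone

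$$C(y):=\{w\mid w^T\nabla_y\varphi_i(0,y)=0,\ i\in E;\ \ w^T\nabla_y\varphi_j(0,y)\ge0\text{ for active }j\in N\}.$$

If $C(y)=\{0\}$, no multiplier at such a point is accessible. Otherwise all are, as is seen by taking $y^\nu=y+w/\nu$ with $0\ne w\in C(y)$.

With $\sup\emptyset=-\infty$, define

$$V_0(d):=\sup_{y\in Y_0}\min_{\alpha\in A(y)}d^T\xi(y,\alpha),\qquad V(d):=\max\Big\{V_0(d),\ \sup_{(y,\alpha)\in F}d^T\xi(y,\alpha)\Big\}.$$

**Lemma 3.1.** If $td\notin S$ for arbitrarily small $t>0$, then $V(d)\ge0$.

**Proof.** For small $\bar t>0$, the set $P:=\{(t,y)\mid0\le t\le\bar t,\ y\in Y(td)\}$ is compact. For small $\eta>0$, put

$$\tau(\eta):=\min\{t\mid(t,y)\in P,\ g(td,y)\ge\eta\}.$$

Then $\tau(\eta)>0$ because $0\in S$, and $\tau(\eta)\to0$ as $\eta\to0$. Let $(t,y)$ minimize over $P$ the $C^1$ function

$$t+4\tau(\eta)\eta^{-2}\big(\eta-g(td,y)\big)_+^2.$$

The minimum is at most $\tau(\eta)$. Hence

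$$g(td,y)\ge\eta/2,\qquad0<\tau(\eta/2)\le t\le\tau(\eta)<\bar t.$$

Let $\lambda\ge0$ and $\alpha_1,\dots,\alpha_q$ be Fritz John multipliers of this problem, and put

$$\alpha_0:=8\lambda\tau(\eta)\eta^{-2}\big(\eta-g(td,y)\big)_+\le4\lambda\tau(\eta)/\eta.$$

The stationarity equations read

$$\nabla_yL(td,y,\alpha)=0,\qquad d^T\nabla_xL(td,y,\alpha)=\lambda\ge0.$$

In particular, $\alpha\ne0$. We normalize $\sum|\alpha_i|=1$, and then $\lambda$ is bounded.

Now take $\eta_\nu\to0$. If $\liminf_{\eta\to0}\tau(\eta)/\eta=0$, choose the sequence so that $\tau(\eta_\nu)/\eta_\nu\to0$; then $\alpha_0^\nu\to0$. Otherwise $\eta_\nu=O(t_\nu)$, so that $\alpha_0^\nu>0$ implies $g(t_\nu d,y^\nu)=O(t_\nu)$. Along a subsequence, $(y^\nu,\alpha^\nu)\to(y,\alpha)$, where $y\in Y_0$, $\alpha\in A(y)$, and $d^T\xi(y,\alpha)\ge0$. In both cases, complementarity gives

$$\varphi_i(0,y^\nu)=O(t_\nu)\ \ (i\in E\cup\operatorname{supp}\alpha),\qquad\varphi_j(0,y^\nu)\ge-O(t_\nu)\ \ (j\in N).\tag{7}$$

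After passing to a further subsequence, one of two cases occurs.

*Case 1: $\rho(y^\nu)=O(t_\nu)$.* Let $z^\nu\in Y_0$ be nearest to $y^\nu$. Uniformly in $\beta\in A(z^\nu)$,

$$0\le L(t_\nu d,y^\nu,\beta)=t_\nu d^T\xi(z^\nu,\beta)+o(t_\nu).$$

Hence $V_0(d)\ge0$.

*Case 2: $t_\nu=o(\rho(y^\nu))$.* For any $z^\nu\in Y_0$ tending to $y$, we have $t_\nu=o(|y^\nu-z^\nu|)$ and

$$\varphi_i(0,y^\nu)-\varphi_i(0,z^\nu)=\nabla_y\varphi_i(0,y)^T(y^\nu-z^\nu)+o(|y^\nu-z^\nu|).$$

Together with (7), this yields (4) and (5). Since $\varphi_j(0,z^\nu)\ge0$, it also yields $w^T\nabla_y\varphi_j(0,y)\le0$ for $j\in\operatorname{supp}\alpha$ and $w\in W_0$. By (4) and $\nabla_yL(0,y,\alpha)=0$, these numbers have weighted sum zero. So (6) holds, and $(y,\alpha)\in F$. □

**Theorem 3.1.** If $0$ is a local minimizer of (1), then

$$\max\{d^T\nabla f(0),V(d)\}\ge0\qquad\text{for all }d\in\mathbb R^n.\tag{8}$$

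Condition (8) is equivalent to the following rule: for every choice $\alpha(y)\in A(y)$, $y\in Y_0$, relation (2) holds with at most $n+1$ pairs $(y^l,\alpha^l)$ from the closure of

$$\{(y,\alpha(y))\mid y\in Y_0\}\cup F.\tag{9}$$

**Proof.** If $d^T\nabla f(0)<0$, then $td\notin S$ for small $t>0$, and Lemma 3.1 gives (8).

Given a choice, let $\Omega$ consist of $\nabla f(0)$ and the values of $\xi$ on the closure of (9). This set is compact, and (8) makes its support function nonnegative. Hence $0\in\operatorname{conv}\Omega$, and Carathéodory's theorem applies. Conversely, if (8) fails at $d$, let $\alpha(y)$ minimize $d^T\xi(y,\cdot)$. Then $d$ strictly separates $\Omega$ from $0$. □

Replacing $F$ by the whole graph of $A$ gives back the rule of Refs. 1–3. At the other extreme, we obtain the conclusion of Proposition 3.1 of Ref. 1 with no hypothesis on the value function.

**Corollary 3.1.** Suppose that, for some $\kappa>0$ and all $y$ near $Y_0$,

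$$\rho(y)\le\kappa\max\{|\varphi_i(0,y)|,\ (-\varphi_j(0,y))_+\mid i\in E,\ j\in N\}.$$

Then $F=\emptyset$. Hence, if $0$ is a local minimizer, (2) holds for every choice $\alpha(y)$ for which $\{\xi(y,\alpha(y))\mid y\in Y_0\}$ is compact.

**Proof.** Given a sequence $y^\nu$, let $z^\nu\in Y_0$ be nearest to it, and let $w^\nu$ be the unit vector along $y^\nu-z^\nu$. Then $\rho(z^\nu+sw^\nu)=s$ for small $s>0$. Letting $s\to0$ in the hypothesis, we find either $i\in E$ with $|\nabla_y\varphi_i(0,z^\nu)^Tw^\nu|\ge1/\kappa$, or $j\in N$ with $z^\nu\in Z_j$ and $\nabla_y\varphi_j(0,z^\nu)^Tw^\nu\le-1/\kappa$. In the limit, (4) or (5) fails. □

At a nonisolated active point, accessibility can depend on the multiplier.

**Example 3.1.** Let $n=2$, $k=3$, $p=0$, $f=-x_1$, and

$$\varphi_0=y_3,\qquad\varphi_{1,2}=x_1+y_1^2\mp y_2-y_3,\qquad\varphi_3=x_2-(y_2^2-y_1^4)^2-y_3,\qquad\varphi_4=1-|y|^2.$$

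The active set consists of the arcs $y_2=\pm y_1^2$, $y_3=0$, in the unit ball, and (MFCQ) holds on it. The multiplier $\bar\alpha=(\tfrac12,0,0,\tfrac12,0)$ belongs to every $A(y)$, and it is the only one for $y\ne0$. At $y=0$ there is also $(\tfrac12,\tfrac14,\tfrac14,0,0)$, with $\xi=(\tfrac12,0)$. So (2) holds.

The sequence $(1/\nu,0,0)$ shows that $(0,\bar\alpha)$ is accessible. For any other multiplier at $0$, condition (6) forces $W_0\subset\{\pm e_1\}$. This is impossible, because $z^\nu$ can be chosen with the same first coordinate as $y^\nu$. Since $\xi(y,\bar\alpha)=(0,\tfrac12)$, condition (8) fails at $d=(1,-1)$. Thus Theorem 3.1 rejects the point, although (2) holds at an index with $C(0)\ne\{0\}$.

## 4. Converse of the Necessary Condition

**Theorem 4.1.** Under (A3), the following statements are equivalent:

(i) The point $0$ is a local minimizer of some problem equivalent to (1).

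(ii) The point $0$ is a strict local minimizer of some problem equivalent to (1).

(iii) Condition (8) holds.

Consequently, under (A3), condition (8) implies every property of the first-order data that is necessary for local optimality in the class of $C^1$ problems.

The idea of the construction is to place, near each accessible pair, a sequence of almost active points at which the given multiplier is the only one available. Each such point excludes values of $x$ in a range of sizes, and the ranges are made to cover all small sizes.

**Proof.** Clearly (ii) implies (i), and (i) implies (iii) by Theorem 3.1. Assume (iii). The equality constraints will not be changed. Put

$$M:=\{y\mid\varphi_i(0,y)=0,\ i\in E\}.$$

In Steps 1 and 2 we add functions of $y$ alone to the $\varphi_j$, $j\in N$. We keep the same symbols for the modified functions and suppress the argument $x=0$.

Take a countable dense subset of the accessible pairs with extreme multiplier. List it as $(z_\ell,\alpha^\ell)$, $\ell=1,2,\dots$, with each pair occurring infinitely often, and put $J_\ell:=\operatorname{supp}\alpha^\ell$. If $F$ is empty, so is the list.

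*Step 1: Prescribing values off the active set.* We modify each $\varphi_j$ on a bounded set, preserving its value and gradient on $Z_j$ and its positivity on $Y_0\setminus Z_j$. We shall obtain points $y_\ell\in M\setminus Y_0$ such that, with $r_\ell:=\rho(y_\ell)$,

$$|y_\ell-z_\ell|\le2^{-\ell},\qquad r_{\ell+1}<r_\ell/4,\qquad\varphi_j(y_\ell)=0\ \ (j\in J_\ell),\qquad\varphi_j(y_\ell)\ge0\ \ (j\in N).\tag{10}$$

At stage $\ell$, put $\varepsilon:=2^{-\ell}$ and take a sequence $y^\nu\to z_\ell$ as in Definition 3.1. By (4), the equations hold at $y^\nu$ up to $o(\rho(y^\nu))$. By (A3), a displacement of that order moves $y^\nu$ into $M$, and it does not change the sets $W_j$. So we may assume $y^\nu\in M$.

Let $y_\ell$ be a late term of this sequence. Functions that are inactive at $z_\ell$ are positive at $y_\ell$ and are left alone. For active $j\in N$, put

$$R_j:=\operatorname{dist}(y_\ell,Z_j)\ge r_\ell,\qquad a_j:=\varphi_j(y_\ell).$$

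If the term is late enough, (5) gives $a_j\ge-\varepsilon R_j$, and (6) gives

$$|\varphi_j(z)-a_j|\le\varepsilon|z-y_\ell|\qquad\text{for }j\in J_\ell,\ z\in Y_0,\ |z-y_\ell|\le R_j.\tag{11}$$

Indeed, failure along a subsequence would produce a cluster direction violating (5) or (6). In particular, $|a_j|\le\varepsilon R_j$ whenever $j\in J_\ell$ or $a_j<0$.

For each such $j$, let $\eta_j$ be a mollification, of radius $r_\ell/8$, of

$$s\mapsto\big(|a_j|-4\varepsilon(s-r_\ell/4)_+\big)_+.$$

Then $\eta_j=|a_j|$ near $0$, $|\eta_j'|\le4\varepsilon$, and $\eta_j(s)=0$ for $s\ge5R_j/8$. Moreover,

$$0\le\eta_j(s)\le(|a_j|-2\varepsilon s)_+\qquad\text{for }s\ge r_\ell.\tag{12}$$

Subtract $\operatorname{sign}(a_j)\,\eta_j(|y-y_\ell|)$ from $\varphi_j$. This makes $\varphi_j(y_\ell)=0$ and changes nothing near $Z_j$. The function is lowered only if $j\in J_\ell$ and $a_j>0$. In that case, (11) and (12) show that it stays positive on $Y_0\setminus Z_j$.

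By taking the term late enough, we also ensure the first two conditions in (10), and that the corrections are supported within $2^{-\ell}$ of $z_\ell$ and away from $y_1,\dots,y_{\ell-1}$. The corrections of all stages are summable in the $C^1$ norm. Since $\varphi_j$ is changed at stage $\ell$ only if $z_\ell\in Z_j$, its value at any point outside $Z_j$ changes only finitely often. Hence positivity on $Y_0\setminus Z_j$ survives in the limit.

*Step 2: Restoring the active set.* Put

$$L_\ell(y):=L(0,y,\alpha^\ell)/|\alpha^\ell|_N,$$

formed with the functions from Step 1. Then $L_\ell(y_\ell)=0$ and $\nabla L_\ell(z_\ell)=0$. The balls $D_\ell:=B(y_\ell,r_\ell/2)$ are disjoint. By uniform continuity of the gradients, $\nabla L_\ell=o(1)$ and $L_\ell=o(r_\ell)$ on $D_\ell$.

Choose smooth cutoffs $\chi_\ell$ supported in $D_\ell$ and equal to one on $D_\ell':=B(y_\ell,r_\ell/4)$. Choose also cutoffs $\chi_\ell'$ supported in $D_\ell'$ with $\chi_\ell'(y_\ell)=1$. All have values in $[0,1]$ and gradients $O(1/r_\ell)$. Replace each $\varphi_j$, $j\in N$, by

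$$\varphi_j-\sum_\ell\chi_\ell L_\ell+\sum_{\ell:\,j\notin J_\ell}r_\ell^2\chi_\ell.$$

The correction is $C^1$ and flat on $Y_0$. Let $\mu:=\min_{j\in N}\varphi_j$ for the new functions. On $M\cap D_\ell'$ we now have $\sum_{j\in N}\alpha_j^\ell\varphi_j=0$, and hence $\mu\le0$.

For $y\in M$, take a nearest point $z\in Y_0$ and any $\beta\in A(z)$. Then

$$|\beta|_N\,\mu(y)\le L(0,y,\beta)=o(\rho(y)),$$

uniformly in $y$. Also, $\mu<0$ on $M$ outside a bounded set. Lemma 2.1 gives a function $\gamma$ that is flat on $Y_0$, positive off $Y_0$, and larger than $\mu$ on $M\setminus Y_0$.

Let $\ell'$ denote the next index after $\ell$ at which the same pair occurs in the list. Choose $\theta_\ell\in(0,1)$ with $\theta_\ell\gamma(y_\ell)\le r_{\ell'}^4$, and subtract from every $\varphi_j$, $j\in N$, the function

$$\gamma\cdot\Big(1-\sum_\ell(1-\theta_\ell)\chi_\ell'\Big).$$

It is $C^1$ and flat on $Y_0$, since $\gamma=o(r_\ell)$ on $D_\ell$. It is positive off $Y_0$ and equals $\gamma$ outside the balls $D_\ell'$.

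Therefore $\min_{j\in N}\varphi_j<0$ on $M\setminus Y_0$. The new problem has $0$ as a feasible point and $Y_0$ as its active set. It satisfies (A2), because outside a bounded set the $\varphi_j$ were only lowered. So it is equivalent to (1), and

$$|\varphi_j(0,y_\ell)|\le r_{\ell'}^4\ \ (j\in J_\ell),\qquad\varphi_j(0,y_\ell)\ge r_\ell^2-r_{\ell'}^4\ \ (j\in N\setminus J_\ell).\tag{13}$$

*Step 3: An estimate for all small $x$.* Put

$$\sigma(x):=\sup\Big\{\min_{j\in N}\varphi_j(x,y)\ \Big|\ \rho(y)\le1,\ \varphi_i(x,y)=0,\ i\in E\Big\}.$$

We claim that

$$\max\{f(x)-f(0),\sigma(x)\}\ge-o(|x|).\tag{14}$$

It suffices to consider sequences with $t_\nu:=|x^\nu|\to0$ and $x^\nu/t_\nu\to d$. If $d^T\nabla f(0)\ge0$, there is nothing to prove. Otherwise $V(d)\ge0$ by (8). Fix $\varepsilon>0$.

If $V_0(d)\ge0$, then (3) holds at some $z\in Y_0$, with $J$ the set of all active indices in $N$. Lemma 2.2 applies with $z^\nu=z$.

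If $V_0(d)<0$, some accessible pair satisfies $d^T\xi(z,\alpha)+\varepsilon|\alpha|_N>0$. The extreme components of $\alpha$ are accessible by the same sequence, and one of them satisfies the same inequality. By density, we may take a listed pair. Since its multiplier is extreme, (3) holds with $J=\operatorname{supp}\alpha$. For large $\nu$, choose the occurrence $\ell$ of this pair with

$$r_{\ell'}^3<t_\nu\le r_\ell^3,$$

and put $z^\nu:=y_\ell$. Then $\ell\to\infty$ and $z^\nu\to z$. Also $r_{\ell'}^4=o(t_\nu)$ and $r_\ell^2/t_\nu\to\infty$. By (13), Lemma 2.2 applies again.

In both cases, $\sigma(x^\nu)>-\varepsilon t_\nu$ for large $\nu$. This proves (14).

*Step 4: Strict minimality.* By (14) and Lemma 2.1, there is a $C^1$ function $\Gamma$, flat at $0$, such that

$$\max\{f(x)-f(0),\sigma(x)\}+\Gamma(x)>0\qquad\text{for small }x\ne0.$$

Add $\Gamma(x)$ to $f$. Add $\Gamma(x)\chi(y)$ to each $\varphi_j$, $j\in N$, where $\chi$ is smooth, compactly supported, and equal to one on $\{\rho\le1\}$. The resulting problem is equivalent to (1). Each small $x\ne0$ is either infeasible or has a larger objective value than $0$. □

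The stronger rules known for convex lower levels (Refs. 3 and 5) are consistent with this theorem, because convexity is not a property of the first-order data.

## 5. Finite Active Sets and Sufficient Conditions

**5.1. Arbitrary Equality Constraints.** Let $Y_0$ be finite, and drop (A3). For $y\in Y_0$, let $r_0$ be the rank of the vectors $\nabla_y\varphi_i(0,y)$, $i\in E$. Let $r_1$ be the rank of the full gradients $\nabla\varphi_i(0,y)$, $i\in E$. Each $y$ has exactly one of the following types, and we attach to it a closed cone $Q(y)$.

| Type | Definition | $Q(y)$ |
|---|---|---|
| 0 | $C(y)=\{0\}$ | all $d$ with $d^T\xi(y,\alpha)\ge0$ for every $\alpha\in A(y)$ |
| 1 | $C(y)\ne\{0\}$, $r_0=p$ | all $d$ with $d^T\xi(y,\alpha)\ge0$ for some $\alpha\in A(y)$ |
| 2 | $C(y)\ne\{0\}$, $r_1>k$ | $\{0\}$ |
| 3 | $C(y)\ne\{0\}$, $A(y)=\{\beta,-\beta\}$, $\xi(y,\beta)\ne0$ | all $d$ with $d^T\xi(y,\beta)\ge0$ |
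| 4 | all other cases | $\mathbb R^n$ |

In Type 3, the cone depends on which of the two multipliers is called $\beta$. We refer to this as a choice of sign.

**Theorem 5.1.** Let $Y_0$ be finite. Without any constraint qualification, the following statements are equivalent:

(i) The point $0$ is a local minimizer of some problem equivalent to (1).

(ii) The point $0$ is a strict local minimizer of some equivalent problem with $C^\infty$ functions.

(iii) For some choice of signs, the cones $Q(y)$, $y\in Y_0$, cover $\{d\mid d^T\nabla f(0)<0\}$.

**Proof.** We first record a fact about Type 3. There $|\beta|_N=0$ and $r_0=p-1$. After an invertible linear recombination of the equations, the first $p-1$ have independent $y$-gradients and the last is $L(\cdot,\cdot,\beta)=0$. By Motzkin's theorem, some unit vector $w\in C(y)$ satisfies $w^T\nabla_y\varphi_j(0,y)>0$ for all active $j\in N$.

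*(i) implies (iii).* We may assume that $0$ is a local minimizer of (1) itself. Near a point $(0,y)$ with $y$ of Type 2, the solutions of the equations lie in a $C^1$ manifold of dimension $n+k-r_1<n$. Its projection to $\mathbb R^n$ has measure zero. Hence, for almost every $d$ with $d^T\nabla f(0)<0$, there are $t_\nu\to0^+$ and $y^\nu\in Y(t_\nu d)$ with $g(t_\nu d,y^\nu)>0$, such that $y^\nu$ tends to a point $y\in Y_0$ not of Type 2. We show that $d\in Q(y)$. Since the finitely many cones are closed, this proves (iii).

Type 4 is trivial. For Types 0 and 1, add a constraint confining the index to a small ball around $y$, and apply Lemma 3.1.

For Type 3, work in a chart of the manifold $M'$ defined by the first $p-1$ equations at $x=0$. Near $y$, all active $\varphi_j(0,\cdot)$, $j\in N$, increase along $w$ at a rate bounded away from zero. Fix a small $s_0>0$. Let $y'\in M'$ be near $y$, with $\varphi_j(0,y')\ge0$ for all $j\in N$. At the points $y'+sw$, $0<s\le s_0$, all these functions are positive. Since $0\in S$, the function $L(0,\cdot,\beta)$ has no zero at those points, so it has there the same sign as at $y+s_0w$. Choose the sign of $\beta$ to make it negative. This choice is independent of $d$, and it gives $L(0,y',\beta)\le0$.

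A displacement of order $t_\nu$, first into $M'$ and then along $w$, turns $y^\nu$ into such a point $y'$. Therefore

$$0=L(t_\nu d,y^\nu,\beta)=L(0,y',\beta)+t_\nu d^T\xi(y,\beta)+o(t_\nu),$$

and $d\in Q(y)$.

*(iii) implies (ii).* Translate a given active point to the origin, and let $\ell_i(x,y)$ be the linear part there of an active $\varphi_i$. We construct smooth local functions with these linear parts and two properties:

(a) At $x=0$, the only solution of $\varphi_i=0$ $(i\in E)$, $\varphi_j\ge0$ $(j\in N)$ is $y=0$.

(b) For each small nonzero $x$ in the cone $Q$ of this point, some $y=o(1)$ satisfies $\varphi_i=0$ $(i\in E)$ and $\varphi_j>0$ $(j\in N)$.

Inactive $\varphi_j$ are set equal to one. Below, $j$ ranges over the active indices in $N$.

*Type 0.* Put $\varphi_i:=\ell_i$ for $i\in E$, and $\varphi_j:=\ell_j+|x|^2$. Property (a) says that the critical cone is trivial. For $x\in Q$, the Farkas lemma gives a solution of $\ell_i=0$, $\ell_j\ge0$. By Hoffman's bound (Ref. 11), there is one with $y=O(|x|)$. This proves (b).

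*Type 2.* Take any multiplier $\alpha$, and put $\varphi_i:=\ell_i-\alpha_i|y|^2$ for all active $i$. Then $L(0,y,\alpha)<0$ for $y\ne0$, which gives (a). Property (b) is void.

*Type 3.* Take $\xi^Tx+|x|^2-|y|^4=0$ as the last equation, where $\xi$ belongs to $\beta$. Keep the other active functions linear. Then (a) is clear. For nonzero $x\in Q$, let $u=O(|x|)$ solve the first $p-1$ equations. On the half-line $u+sw$, $s\ge0$, the last equation has a solution with $|x|^{1/2}\le|y|=o(1)$. There all $\ell_j$ are positive.

For the two remaining types, fix a unit vector $w$ in the critical cone, and put

$$y^\nu:=2^{-\nu}w,\qquad\varepsilon_\nu:=2^{-\nu^2},\qquad\chi_\nu(y):=\chi(2^\nu|y|).$$

Here $\chi$ is smooth, takes values in $[0,1]$, equals one near $1$, and is supported in $(4/5,5/4)$. The $\chi_\nu$ have disjoint supports. The sums below are smooth and vanish to infinite order at $y=0$, because $\varepsilon_\nu$ decays faster than every power of $2^{-\nu}$. By $\gamma$ we denote a smooth function of $y$, positive for $y\ne0$ and vanishing to infinite order at $0$. Its size on each $\operatorname{supp}\chi_\nu$ can be prescribed as small as we wish.

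*Type 1.* List the $s$ extreme multipliers periodically as $\alpha^\nu$. Choose $\gamma\le\varepsilon_{\nu+s}^4$ on $\operatorname{supp}\chi_\nu$. Put $\varphi_i:=\ell_i$ for $i\in E$, and

$$\varphi_j:=\ell_j+|x|^2-\gamma+\sum_{\nu:\,j\notin\operatorname{supp}\alpha^\nu}\varepsilon_\nu\chi_\nu.$$

For each $y\ne0$, some $\nu$ satisfies $L(0,y,\alpha^\nu)=-|\alpha^\nu|_N\gamma(y)<0$. This gives (a).

For small nonzero $x\in Q$, choose $\nu$ such that $\varepsilon_{\nu+s}^2<|x|\le\varepsilon_\nu^2$ and the gradient $\xi$ of $\alpha^\nu$ satisfies $x^T\xi\ge0$. Since $\alpha^\nu$ is extreme, the Farkas lemma and Hoffman's bound give $u=O(|x|)$ with $\ell_i(x,u)=0$ for $i\in E$ and $\ell_j(x,u)\ge0$ for $j\in\operatorname{supp}\alpha^\nu$. At $y^\nu+u$ we have $\chi_\nu=1$ and $\gamma<|x|^2$, and the remaining $\ell_j$ are at least $-O(\varepsilon_\nu^2)$. This gives (b).

*Type 4.* Here $r_0<p$, $r_0<k$, and $r_1\le k$. Put $r:=\max\{1,r_1-r_0\}$. Recombine the equations and choose orthogonal coordinates $y=(u,z)\in\mathbb R^{r_0}\times\mathbb R^{k-r_0}$ so that the linear parts of the equations form three blocks:

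$$u+Px\in\mathbb R^{r_0},\qquad Hx\in\mathbb R^r,\qquad0\in\mathbb R^{p-r_0-r}.$$

Note that $r\le k-r_0$ and $y^\nu=(0,z^\nu)$. Put $s_\nu:=1$ if $H=0$, and $s_\nu:=(-1)^\nu$ otherwise. Define

$$\psi_\nu:=\varepsilon_\nu\Big(s_\nu\big[\varepsilon_{\nu+2}^{10}-|x|^2+(z_1-z_1^\nu)^2\big],\ z_2-z_2^\nu,\ \dots,\ z_r-z_r^\nu\Big).$$

Let $c(y)\in\mathbb R^r$ be a smooth radial function that vanishes to infinite order at $0$ and equals $s_\nu\varepsilon_\nu e_1$ on $\operatorname{supp}\chi_\nu$. If $r\ge2$ or $H=0$, the interpolation between these values can avoid zero, and we choose it so. With $\zeta:=1-\sum_\nu\chi_\nu$ and $\gamma\le\varepsilon_\nu/2$ on $\operatorname{supp}\chi_\nu$, take the equations

$$u+Px=0,\qquad Hx+\sum_\nu\chi_\nu\psi_\nu+\zeta c=0,\qquad\zeta\gamma\,(1,\dots,1)=0,$$

and put $\varphi_j:=\ell_j-\gamma+\sum_\nu\varepsilon_\nu\chi_\nu$.

To check (a), let $x=0$ and $y\ne0$. On $\operatorname{supp}\chi_\nu$, the first component of the second block is nonzero. Off these supports, the second block is nonzero unless $r=1$ and $H\ne0$. In that case, either the third block is present and is nonzero, or $r_0=p-1$ and $r_1=p$. In the last situation, some multiplier has $|\alpha|_N>0$, since the point is not of Type 3. When $u=0$, this multiplier gives $\sum_j\alpha_j\varphi_j=-|\alpha|_N\gamma<0$.

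To check (b), choose $\nu$ with $s_\nu(Hx)_1\le0$ and $\varepsilon_{\nu+2}^5<|x|\le\varepsilon_\nu^5$. The equations $u+Px=0$ and $Hx+\psi_\nu=0$ then have a solution with $|y-y^\nu|=O(\varepsilon_\nu^2)$. At this point, $\chi_\nu=1$ and $\varphi_j\ge\varepsilon_\nu/2-O(\varepsilon_\nu^2)>0$.

Finally, we patch the local models by cutoffs. Let $\varphi_1,\dots,\varphi_q$ equal their models on small balls around the active points, and $-1$ outside slightly larger disjoint balls. Let $\varphi_0$ be a convex combination of its model and $-1$, equal to the model near each active point and to $-1$ outside the small balls. By (a), this problem, with objective $x^T\nabla f(0)+|x|^2$, is equivalent to (1). By (b) and (iii), it has a strict local minimizer at $0$.

That (ii) implies (i) is clear. □

Under (A3), only Types 0 and 1 occur. The strongest rule for a finite active set then says that (2) holds with arbitrarily prescribed multipliers at the points where $C(y)=\{0\}$, and suitable multipliers at the others. Under (MFCQ), the necessity of this special case also follows from classical sensitivity results (Ref. 8).

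**Example 5.1.** Assumption (A3) cannot be removed from Theorem 4.1. Let $n=p=2$, $k=1$, and

$$f=x_1,\qquad g=-y^2,\qquad h_1=x_1,\qquad h_2=x_2,\qquad h_3=y^2-1.$$

Every multiplier at the only active point $y=0$ is accessible, and (8) holds. But the point is of Type 2, so no equivalent problem has a local minimizer at $0$.

**5.2. Sufficient Conditions.** Consider the condition

$$\max\{d^T\nabla f(0),V_0(d)\}>0\qquad\text{for all }d\ne0.\tag{15}$$

Its sufficiency is essentially known (Refs. 1, 3, and 4). The point of the next theorem is the converse.

**Theorem 5.2.** If (15) holds, then $0$ is a strict local minimizer of every problem equivalent to (1). If (15) fails, and either (A3) holds or $Y_0$ is finite, then $0$ fails to be a local minimizer of some equivalent problem.

**Proof.** Assume (15). Suppose that nonzero feasible points $x^\nu\to0$ satisfy $f(x^\nu)\le f(0)$ and $x^\nu/|x^\nu|\to d$. Then $d^T\nabla f(0)\le0$, so some $z\in Y_0$ has $d^T\xi(z,\alpha)>0$ for all $\alpha\in A(z)$. The equality gradients are independent at $z$, since otherwise $A(z)$ would contain two opposite multipliers. Lemma 2.2, with $\varepsilon=0$ and $z^\nu=z$, shows that $x^\nu\notin S$, a contradiction.

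Now let (15) fail at a unit vector $d$. Then $d^T\nabla f(0)\le0$, and each $z\in Y_0$ has a multiplier $\alpha(z)$ with $d^T\xi(z,\alpha(z))\le0$.

Suppose first that (A3) holds. Let $\omega$ be a common modulus of continuity of the gradients on a large ball. Let $y\in Y(td)$, and let $z\in Y_0$ be nearest to $y$. With $\rho=\rho(y)$,

$$|\alpha(z)|_N\min_{j\in N}\varphi_j(td,y)\le L(td,y,\alpha(z))\le2t\,\omega(2t)+2\rho\,\omega(2\rho).$$

By Lemma 2.1, there are nonnegative functions $\Gamma(x)$ and $\gamma(y)$, flat at $0$ and on $Y_0$ respectively, such that, for small $t>0$ and $y\in Y(td)$,

$$\min_{j\in N}\varphi_j(td,y)<\Gamma(td)+\gamma(y),\qquad f(td)-f(0)<\Gamma(td).$$

Subtract $\Gamma+\gamma$ from each $\varphi_j$, $j\in N$, and $\Gamma$ from $f$. In this equivalent problem, $td$ is feasible and better than $0$.

If $Y_0$ is finite, use at each active point $z$, translated to the origin, the model

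$$\varphi_i:=\ell_i-\alpha_i(z)(|x|^2+|y|^2)$$

for the active $i$. Then $L(td,y,\alpha(z))<0$ for $t\ge0$, unless $(t,y)=0$. Patch as in Theorem 5.1, and take the objective $x^T\nabla f(0)-|x|^2$. Again $td$ is feasible and better than $0$. □

## 6. Fritz John Relation for Every Choice of Multipliers

Example 3.1 of Ref. 1 shows that the closure in Theorem 3.1 cannot be omitted, even when $F=\emptyset$. We now determine when neither the closure nor $F$ is needed. No constraint qualification is assumed.

Put $Y_*:=Y_0\cup\{*\}$ and

$$B(*):=\{\nabla f(0)\},\qquad B(y):=\operatorname{conv}\{\xi(y,\alpha)\mid\alpha\in A(y)\},\quad y\in Y_0.$$

Each $A(y)$ is a finite union of polytopes. So $B(y)$ is a polytope whose vertices come from multipliers. For $y\in Y_*$, let

$$K(y):=\{d\mid d^Tb\ge0\text{ for all }b\in B(y)\}.$$

A vector is *lexicographically negative* if it is nonzero and its first nonzero entry is negative.

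**Theorem 6.1.** The following statements are equivalent:

(i) For every choice $\alpha(y)\in A(y)$, $y\in Y_0$, relation (2) holds for some $y^l\in Y_0$ with $\alpha^l=\alpha(y^l)$.

(ii) For every orthogonal $n\times n$ matrix $D$, there is $y\in Y_*$ such that no vector $Db$, $b\in B(y)$, is lexicographically negative.

(iii) There is a finite set $R\subset Y_*$ with $\bigcup_{y\in R}K(y)=\mathbb R^n$.

The set $R$ in (iii) serves all choices in (i). If $R$ is minimal under inclusion, then

$$\dim\operatorname{span}\bigcup_{y\in R}B(y)\le|R|-1.\tag{16}$$

**Proof.** Assume (iii), and choose $b(y)\in B(y)$ for $y\in R$. No $d$ has $d^Tb(y)<0$ for all $y\in R$. By Gordan's theorem, $0$ lies in the convex hull of the $b(y)$. This gives (i), with indices from $R$.

If (ii) fails for $D$, choose in each $B(y)$ a vertex $b(y)$ with $Db(y)$ lexicographically negative. Convex combinations retain this property, so (i) fails.

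Suppose that (iii) fails. For each finite $R$, a direction outside its cones yields vertices $b(y)$, $y\in R$, whose convex hull misses $0$. The selections with this property form a nonempty closed subset of the compact product of all the finite vertex sets. These subsets have the finite intersection property. Hence some selection on all of $Y_*$ has a convex hull $G$ that misses $0$.

Choose a unit vector $d_1$ with $d_1^Tb\le0$ on $G$. Repeat the argument for $G\cap d_1^\perp$ inside $d_1^\perp$, and continue. The resulting orthonormal vectors are the rows of a matrix $D$ that makes every element of $G$ lexicographically negative. So (ii) fails.

Finally, let $R$ be minimal, let $U$ be the span in (16), and choose $b(y)$ in the relative interior of $B(y)$. Suppose that $d\in U$ satisfies $d^Tb(y)\le0$ for all $y\in R$. Put $R':=\{y\in R\mid d\in K(y)\}$. For $y\in R'$, the function $b\mapsto d^Tb$ is nonnegative on $B(y)$ and vanishes at a relative interior point. Hence $d\perp B(y)$.

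The cones indexed by $R'$ cover a neighborhood of $d$, since the others are closed and miss $d$. They are invariant under translation by $-d$. So they cover a neighborhood of $0$, and therefore all of $\mathbb R^n$. By minimality, $R'=R$, and thus $d=0$. It follows that the $b(y)$ positively span $U$, which requires $|R|\ge\dim U+1$. □

The compactness step is Rado's selection principle (Ref. 12), and the separation step is the usual lexicographic one (Ref. 13). Inequality (16) is an analogue of Tarsi's lemma on minimally unsatisfiable formulas (Ref. 14).

Under (MFCQ), statement (iii) is the set inclusion of Theorem 4.1(i) of Ref. 1, written for a finite part of the active set. Thus the finite case treated there accounts for every problem in which all choices of multipliers succeed. Inequality (16) extends Proposition 3.2(ii) of Ref. 1 to any number of indices. Indeed, if the only active index carries two independent gradients, it forces $R=\{*\}$, that is, $\nabla f(0)=0$.

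One case is not settled by this paper. If $Y_0$ is infinite and (A3) fails, then (8) remains necessary and (15) remains sufficient, but we have not determined the best possible conditions.
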